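# A Short Proof of Two-Step Superlinear Convergence for Self-Scaling Variable Metric Algorithms on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren proved in 1973 that his self-scaling variable metric algorithms, applied with unit steps to a positive definite quadratic function, either terminate or converge two-step superlinearly. This paper gives a short, self-contained proof in the same generality: any starting point, any positive definite initial matrix, and any choice of the two parameters in $[0,1]$ at each iteration. In a basis adapted to the step, the updated matrix is bounded, up to scale, by the block diagonal part of the old one. The discarded off-diagonal blocks, suitably normalized, are therefore square summable, and they also bound the error ratio over two steps.

*AMS subject classifications.* Primary 90C53; Secondary 90C30.

*Key words and phrases.* Unconstrained minimization, quasi-Newton methods, self-scaling variable metric algorithms, convergence rates.

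**1. Introduction.** The problem considered here is the minimization of a function $f$ of $n$ real variables whose gradient $g=\nabla f$ can be computed. A variable metric algorithm without line search produces the points

$$x_{k+1}=x_k-D_kg_k, \tag{1}$$

where $g_k=g(x_k)$ and the symmetric matrix $D_k$ is a running estimate of the inverse Hessian. Following Oren [7], we usually drop the index $k$, mark the next two iterations by $*$ and $**$, and denote transposition by a prime.

The self-scaling algorithms of Oren and Luenberger ([8], [9]) multiply $D$ by a scalar before applying an update from Fletcher's convex class [4]. The main result of [7] concerns a positive definite quadratic function with Hessian $H$ and minimum point $x^0$. It says that these algorithms either reach $x^0$ or converge weak superlinearly, which means that $\|x_{k+N}-x^0\|/\|x_k-x^0\|\to0$ for some fixed $N$. Oren obtains $N=2$.

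His proof is the only one known to us for the whole family. It follows the product $\operatorname{Tr}(R)\operatorname{Tr}(R^{-1})$, where $R=H^{1/2}DH^{1/2}$. Five properties of the update are quoted from earlier work, among them a formula for the inverse and the monotonicity of the condition number. The decrease of the product is estimated from these. The gradient $g^{**}$ is then expanded, and its norm is compared with that decrease term by term.

For unscaled updates there is a classical alternative, which is to telescope the Frobenius norm of the matrix error. It goes back to Broyden [1] and to Broyden, Dennis and Moré [2]. The version closest to our argument is that of Guo and Lewis [5, Lemma 4.5], who combine the decrease of $\|R-I\|_F$ under the BFGS update with a lower bound on the least eigenvalue. It does not apply directly here, because scaling can increase $\|R-I\|_F$. Scaled updates were related to a scale-invariant measure, built from the trace and the determinant, by Dennis and Wolkowicz [3]. Nocedal and Yuan [6] studied self-scaling BFGS with line search, and showed that its directions approach the Newton direction although their lengths may remain wrong.

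We keep Oren's plan of bounding the two-step error ratio by the decrease of a scale-invariant function of $R$. For this function we take the classical Frobenius error, measured after $R$ has been divided by its least eigenvalue. One matrix inequality, proved in Section 3, then replaces both the quoted properties and the trace estimates. The expansion of $g^{**}$ is avoided in Section 4 by observing that the second step annihilates the direction of the first.

**2. The Updating Formula and the Algorithm.** With $p=x^*-x$ and $q=g^*-g$, the self-scaling update is

$$D^*=\gamma\left(D-\frac{Dqq'D}{q'Dq}+\theta vv'\right)+\frac{pp'}{p'q}, \tag{2}$$

where

$$v=(q'Dq)^{1/2}\left(\frac{p}{p'q}-\frac{Dq}{q'Dq}\right),\qquad \gamma=\varphi\,\frac{g'p}{g'Dq}+(1-\varphi)\,\frac{p'q}{q'Dq}. \tag{3}$$

*Algorithm* 1 (Oren [7]). Take any point $x_0$ and any symmetric positive definite matrix $D_0$. For $k=0,1,2,\dots$, do the following.

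*Step* 1. Stop if $g_k=0$. Otherwise compute $x_{k+1}$ from (1).

*Step* 2. Compute $D_{k+1}$ from (2) and (3), using any $\theta_k,\varphi_k\in[0,1]$.

From now on,

$$f(x)=f(x^0)+\tfrac12(x-x^0)'H(x-x^0)$$

with $H$ symmetric positive definite. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|X\|_F^2$ for the sum of the squared entries of $X$, and $\kappa(X)$ for the condition number. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

**3. The Update in Block Form.** Put

$$w=H^{1/2}(x-x^0),\qquad z=H^{1/2}p,\qquad R=H^{1/2}DH^{1/2}.$$

Then $g=H^{1/2}w$ and $q=H^{1/2}z$, and (1) becomes

$$z=-Rw,\qquad w^*=w+z=(I-R)w. \tag{4}$$

Multiplying (2) on both sides by $H^{1/2}$ shows that $R^*$ is given by (2) and (3) with $R,z,z,w$ in place of $D,p,q,g$.

Suppose that $R$ is positive definite and $w\ne0$, so that $z\neq 0$. Choose an orthonormal basis whose first vector is $e=z/\|z\|$, and separate the first coordinate from the others:

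$$R=\begin{pmatrix}a&b'\\ b&C\end{pmatrix},\qquad w=\begin{pmatrix}\xi\\ y\end{pmatrix}.$$

(For $n=1$ the blocks $b,C,y$ are empty.) The terms of (2) are now

$$R-\frac{Rzz'R}{z'Rz}=\begin{pmatrix}0&0\\0&C-bb'/a\end{pmatrix},\qquad v=-\frac1{\sqrt a}\begin{pmatrix}0\\ b\end{pmatrix},\qquad \frac{zz'}{z'z}=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Using $w=-R^{-1}z$ in (3), we obtain

$$R^*=\begin{pmatrix}1&0\\0&\gamma\,[\,C-(1-\theta)bb'/a\,]\end{pmatrix},\qquad \gamma=\varphi\,e'R^{-1}e+\frac{1-\varphi}{a}. \tag{5}$$

PROPOSITION 1. *Let $R$ be positive definite with least eigenvalue $m$, let $w\ne0$, and let $\theta,\varphi\in[0,1]$. Then $\gamma>0$ and*

$$mI\ \le\ \frac{R^*}{\gamma}\ \le\ \begin{pmatrix}a&0\\0&C\end{pmatrix}. \tag{6}$$

*In particular, $R^*$ is positive definite and $\kappa(R^*)\le\kappa(R)$.*

*Proof.* By the Cauchy–Schwarz inequality, $1\le(e'Re)(e'R^{-1}e)$. Hence $1/a\le e'R^{-1}e\le1/m$, and (5) gives $m\le1/\gamma\le a$. This is (6) for the first block.

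For any $(n-1)$-vector $s$, let $r$ be the vector with blocks $-b's/a$ and $s$. Then

$$s'(C-bb'/a)s=r'Rr\ge m\|s\|^2.$$

Therefore

$$mI\le C-bb'/a\le C-(1-\theta)bb'/a\le C,$$

which is (6) for the second block.

The last assertion follows because $a$ and $C$ are principal submatrices of $R$, so that the right-hand side of (6) is at most $\|R\|I$. ∎

The monotonicity of the condition number, recovered here, is due to Oren and Luenberger ([8], [9]). By induction, Algorithm 1 is well defined until it reaches $x^0$, every $R_k$ is positive definite, and $\kappa(R_k)\le\kappa_0$, where $\kappa_0=\kappa(R_0)$.

**4. Convergence for a Quadratic Function.** For a positive definite matrix $R$ with least eigenvalue $m$, define

$$\Phi(R)=\|R/m-I\|_F^2 .$$

This depends only on the eigenvalues of $R$, so it is unaffected by the choice of basis made at each iteration. We shall see that the single number $\beta=\|b\|/m$ controls both the decrease of $\Phi$ and the error after two steps.

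THEOREM 1. *Let Algorithm* 1 *be applied to a positive definite quadratic function. Either it reaches $x^0$ in finitely many steps, or*

$$\sum_{k=0}^{\infty}\frac{\|w_{k+2}\|^2}{\|w_k\|^2}\ \le\ K,\qquad\text{where } K=\tfrac12(\kappa_0-1)^2\,\Phi(R_0). \tag{7}$$

*In the second case $x_k\to x^0$ and*

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x^0\|}{\|x_k-x^0\|}=0. \tag{8}$$

*Proof.* Assume that no $w_k$ is zero. By (6), the least eigenvalue of $R^*$ satisfies $m^*\ge\gamma m$, and so

$$0\ \le\ \frac{R^*}{m^*}-I\ \le\ \frac{R^*}{\gamma m}-I\ \le\ \frac1m\begin{pmatrix}a&0\\0&C\end{pmatrix}-I.$$

The last matrix is $R/m-I$ with the blocks $b/m$ and $b'/m$ deleted. Now $0\le X\le Y$ implies $\|X\|_F\le\|Y\|_F$, since $0\le X_{ii}\le Y_{ii}$ in an orthonormal basis that diagonalizes $X$. Consequently

$$\Phi(R^*)\le\Phi(R)-2\beta^2. \tag{9}$$

We turn to the error. Since $Rw=-z$ is a multiple of $e$, we have $\xi b+Cy=0$. As $C\ge mI$, this gives $\|y\|\le\beta\|w\|$. The vector $w^*=w+z$ still has second block $y$, and $(I-R^*)e=0$ by (5). Hence

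$$w^{**}=(I-R^*)w^*=(I-R^*)\begin{pmatrix}0\\ y\end{pmatrix}.$$

Because $1$ is an eigenvalue of $R^*$ and $\kappa(R^*)\le\kappa_0$, all eigenvalues of $R^*$ lie in $[1/\kappa_0,\kappa_0]$. Thus $\|I-R^*\|\le\kappa_0-1$, and

$$\|w^{**}\|\le(\kappa_0-1)\,\beta\,\|w\|. \tag{10}$$

Eliminating $\beta$ between (9) and (10) gives

$$\frac{\|w_{k+2}\|^2}{\|w_k\|^2}\le\tfrac12(\kappa_0-1)^2\,[\Phi(R_k)-\Phi(R_{k+1})]. \tag{11}$$

Since $\Phi\ge0$, summing over $k$ proves (7). The terms of (7) therefore tend to zero. The ratio in (8) is at most $\kappa(H)^{1/2}\|w_{k+2}\|/\|w_k\|$, so (8) holds. Finally, (8) forces both the even and the odd iterates to converge to $x^0$. ∎

*Comments.* Oren's theorem is now proved, and the following observations are supplementary.

(a) The shorter argument loses nothing in the bound on the sum (7). Let $\Omega=\operatorname{Tr}(R_0)\operatorname{Tr}(R_0^{-1})$. Inequalities (31)–(33) and (53) of [7] yield (7) with $\kappa_0^3(\kappa_0+1)(\Omega-n^2)$ in place of $K$. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $R_0$, then

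$$\Omega-n^2=\sum_{i<j}\frac{(\lambda_j-\lambda_i)^2}{\lambda_i\lambda_j}\ \ge\ \sum_{j>1}\frac{(\lambda_j-\lambda_1)^2}{\lambda_1\lambda_j}\ \ge\ \frac{\Phi(R_0)}{\kappa_0}.$$

The constant obtained from [7] is therefore at least $2(\kappa_0+1)K$.

(b) As in Rodomanov and Nesterov [10], the arithmetic-geometric mean inequality turns such a sum into a rate. Suppose that the algorithm does not terminate. Since $f(x_k)-f(x^0)=\frac12\|w_k\|^2$, the first $k$ terms of even index in (7) give

$$f(x_{2k})-f(x^0)\le(K/k)^k\,[f(x_0)-f(x^0)]\qquad(k\ge1).$$

Here $K\le\frac12(n-1)(\kappa_0-1)^4$.

**5. Conclusion.** On a positive definite quadratic function, the convergence of Algorithm 1 comes down to two facts about the normalized off-diagonal block $b/m$. Each update lowers the nonnegative quantity $\Phi$ by at least twice its squared norm. The error ratio over two steps is at most a fixed multiple of its norm. Both facts follow from the block form (5), for all admissible $\theta$ and $\varphi$ at once, and the updated matrix is never inverted. Like the theorem of [7], the result makes no assertion about one-step ratios or nonquadratic functions.

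**References**

1. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.

2. C. G. BROYDEN, J. E. DENNIS, JR. & J. J. MORÉ, "On the local and superlinear convergence of quasi-Newton methods," *J. Inst. Math. Appl.*, v. 12, 1973, pp. 223–245.

3. J. E. DENNIS, JR. & H. WOLKOWICZ, "Sizing and least-change secant methods," *SIAM J. Numer. Anal.*, v. 30, 1993, pp. 1291–1314.

4. R. FLETCHER, "A new approach to variable metric algorithms," *Comput. J.*, v. 13, 1970, pp. 317–322.

5. J. GUO & A. S. LEWIS, *Rescaling Nonsmooth Optimization Using BFGS and Shor Updates*, arXiv:1802.06453, 2018.

6. J. NOCEDAL & Y. YUAN, "Analysis of a self-scaling quasi-Newton method," *Math. Programming*, v. 61, 1993, pp. 19–37.

7. S. S. OREN, "Self-scaling variable metric algorithms without line search for unconstrained minimization," *Math. Comp.*, v. 27, 1973, pp. 873–885; Corrigendum, *ibid.*, v. 28, 1974, p. 887. (Our comparisons refer to the 1973 text. We have not seen the corrigendum, and the proof of Theorem 1 depends on neither.)

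8. S. S. OREN, "Self-scaling variable metric (SSVM) algorithms. II: Implementation and experiments," *Management Sci.*, v. 20, 1974, pp. 863–874.

9. S. S. OREN & D. G. LUENBERGER, "Self-scaling variable metric (SSVM) algorithms. I: Criteria and sufficient conditions for scaling a class of algorithms," *Management Sci.*, v. 20, 1974, pp. 845–862.

10. A. RODOMANOV & YU. NESTEROV, "Rates of superlinear convergence for classical quasi-Newton methods," *Math. Programming*, v. 194, 2022, pp. 159–190; arXiv:2003.09174.
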